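\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NK}{\mathcal{N}_{\mathcal{K}}}
\newcommand{\SK}{\mathcal{S}_{\rm KKT}}
\newcommand{\XK}{\mathcal{X}_{\rm KKT}}
\newcommand{\xb}{\overline{x}}
\newcommand{\yb}{\overline{y}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\mb}{\overline{\mu}}
\newcommand{\mh}{\widehat{\mu}}
\DeclareMathOperator{\dist}{dist}

\title{An elementary proof of strong calmness of perturbed KKT systems for cone reducible programs}
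\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorems of Liu and Pan on the strong calmness of the KKT solution mapping of a $C^2$-cone reducible program. The central assertion is that, if some multiplier is strictly complementary, then strong calmness holds at every noncritical multiplier. We deduce it from one Taylor expansion and the injectivity of one linear map. The proof uses no formula for the graphical derivative of the normal cone mapping, no calmness or linear regularity theorem, and no constraint qualification.
\end{abstract}

\section{Introduction}\label{sec1}

Let $f\!:\X\to\mathbb{R}$ and $g\!:\X\to\Y$ be $C^2$ mappings, where $\X$ and $\Y$ are Euclidean spaces, and let $\K\subseteq\Y$ be a closed convex set that is $C^2$-cone reducible (Definition \ref{reduce}). To each $(a,b)\in\X\times\Y$ corresponds the problem
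\[
 \min_{x\in\X}\big\{f(x)-\langle a,x\rangle:\ g(x)-b\in\K\big\}.
\]
Put $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$ and let $\NK$ be the normal cone mapping of $\K$. The KKT points, stationary points and multipliers of this problem form the sets
\begin{align*}
 \SK(a,b)&:=\big\{(x,\lambda)\ |\ \nabla_xL(x,\lambda)=a,\ \lambda\in\NK(g(x)-b)\big\},\\
 \XK(a,b)&:=\big\{x\ |\ (x,\lambda)\in\SK(a,b)\ \text{for some}\ \lambda\big\},\\
 \M(x,a,b)&:=\big\{\lambda\ |\ (x,\lambda)\in\SK(a,b)\big\}.
\end{align*}
We fix $(\xb,\lb)\in\SK(0,0)$ once and for all, and write $\yb:=g(\xb)$ and $\Lambda:=\M(\xb,0,0)$. The set $\Lambda$ may or may not be a singleton.

\begin{definition}\label{strong}
We call $\SK$ strongly calm at the origin for $(\xb,\lb)$ if, for some $\kappa>0$,
\[
 \|x-\xb\|+\dist(\lambda,\Lambda)\le\kappa\|(a,b)\|
\]
whenever $(x,\lambda)\in\SK(a,b)$ and $(a,b,x,\lambda)$ is close enough to $(0,0,\xb,\lb)$.
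\end{definition}

In nonlinear programming this estimate is equivalent to the noncriticality of $\lb$, and it drives the local convergence theory of stabilized SQP; see \cite{Izmailov05,IS12,IKS13}. Sufficient conditions for semidefinite programs were found by Cui, Sun and Toh \cite{CST16} and by Zhang and Zhang \cite{ZZ18}. For cone reducible sets, Liu and Pan \cite{LP19} proved three theorems. Their Theorems 3.1 and 3.2 characterize strong calmness by an error bound, and by the pseudo-isolated calmness of $\XK$ together with the calmness of $\M$. Their Theorem 4.1, where the difficulty lies, derives strong calmness from the noncriticality of $\lb$ and the strict complementarity condition
\begin{equation}\label{SC}
 \Lambda\cap{\rm ri}\,\NK(\yb)\ne\emptyset.
\end{equation}
That theorem also assumes that $\Lambda\neq\{\lb\}$, that $g(\cdot)-\K$ is metrically subregular, and that $\langle g'(\xb)\xi,\zeta\rangle\ge0$ on a certain cone of pairs $(\xi,\zeta)$. Note that \eqref{SC} allows $\lb$ itself to lie on the relative boundary of $\NK(\yb)$.

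The closest later work is that of Mordukhovich and Sarabi \cite{MS19}, who call the property semi-isolated calmness. They obtain it from noncriticality under a multiplier calmness assumption and a closedness assumption \cite[Theorem 5.6]{MS19}, and then verify both under strict complementarity. The fact that the extra hypotheses of Liu and Pan can be dropped should therefore be credited to them. Recently Zheng and Ding \cite{ZD26} verified the same two assumptions for semidefinite programs under other conditions.\footnote{They also cite a preprint on error bounds and noncritical multipliers, arXiv:2610.11491, which we have not been able to consult.}

The contribution of this paper is a simpler proof. Section \ref{sec3} contains both characterizations, and Section \ref{sec4} proves \cite[Theorem 4.1]{LP19} from \eqref{SC} and noncriticality alone. Both \cite{LP19} and \cite{MS19} start from an exact formula for the graphical derivative of $\NK$, prove a general sufficient condition, and then check calmness and closedness separately. We need none of these stages. Instead we show that perturbed KKT points satisfy, up to a negligible error, a system of \emph{linear equations}, and that noncriticality makes this system determine $x$.

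Three ingredients are classical. The linear system is the one behind Izmailov's notion of a critical multiplier for equality constraints \cite{Izmailov05}. Treating strictly complementary constraints as equalities is the idea of active set identification \cite{Wright93}, of which we use an approximate form. Restoring feasibility by averaging with an interior point is Robinson's device \cite{Robinson75}.

As for notation, $h'(x)$ is the derivative of a mapping $h$ and $\nabla h(x)$ is its adjoint, $B^*$ and ${\rm Im}\,B$ are the adjoint and range of a linear map $B$, $\Pi_{\K}$ is the projection onto $\K$, and $D^\circ:=\{\mu\ |\ \langle\mu,z\rangle\le0\ \forall z\in D\}$. Landau symbols are uniform near the indicated limit point. In particular, $u=o(\alpha)+O(\beta)$ means that there is a constant $C$ such that, for each $\varepsilon>0$, we have $\|u\|\le\varepsilon\alpha+C\beta$ on some neighborhood of that point.

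\section{Preliminaries}\label{sec2}

We begin with the remaining notions of \cite{LP19}.

\begin{definition}\label{calm}
Let $(a,b,x,\lambda)\to(0,0,\xb,\lb)$ subject to $(x,\lambda)\in\SK(a,b)$, or equivalently to $\lambda\in\M(x,a,b)$. Then $\XK$ is pseudo-isolated calm at the origin for $\xb$ if
\begin{equation}\label{pseudo}
 \|x-\xb\|=O(\|(a,b)\|),
\end{equation}
and $\M$ is calm at $(\xb,0,0)$ for $\lb$ if
\begin{equation}\label{Mcalm}
 \dist(\lambda,\Lambda)=O(\|x-\xb\|+\|(a,b)\|).
\end{equation}
\end{definition}

The graphical derivative of $\NK$ is defined by declaring that $\eta\in D\NK(\yb|\lb)(u)$ when there are $t_k\downarrow0$, $y^k\in\K$ and $\lambda^k\in\NK(y^k)$ with $(y^k-\yb,\lambda^k-\lb)/t_k\to(u,\eta)$.

\begin{definition}\label{noncritical}
The multiplier $\lb$ is noncritical if $\xi=0$ for every pair $(\xi,\eta)$ with
\begin{equation}\label{crit}
 \nabla^2_{xx}L(\xb,\lb)\xi+\nabla g(\xb)\eta=0,\qquad
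 \eta\in D\NK(\yb|\lb)(g'(\xb)\xi).
\end{equation}
\end{definition}

\begin{definition}\label{reduce}{\rm(\cite[Definition 3.135]{BS00})}
The set $\K$ is $C^2$-cone reducible at $\yb$ if it coincides near $\yb$ with $\Xi^{-1}(D)$, where $D$ is a pointed closed convex cone in a Euclidean space $\Z$, and $\Xi$ is a $C^2$ mapping from a neighborhood of $\yb$ to $\Z$ with $\Xi(\yb)=0$ and $\Xi'(\yb)$ surjective.
\end{definition}

Reducibility is needed only at $\yb$, and we fix such $\Xi$ and $D$. For $y$ near $\yb$ the derivative $\Xi'(y)$ is still surjective. The first-order change of coordinates rule $\NK(y)=\nabla\Xi(y)\mathcal{N}_D(\Xi(y))$ \cite[Exercise 6.7]{RW98} therefore applies, and since $D$ is a cone it reads
\begin{equation}\label{normal}
 \NK(y)=\big\{\nabla\Xi(y)\mu\ |\ \mu\in D^\circ,\ \langle\mu,\Xi(y)\rangle=0\big\}
 \qquad\text{for $y\in\K$ near $\yb$}.
\end{equation}
The cone $D^\circ$ has interior points, for otherwise it would lie in a hyperplane and $D=D^{\circ\circ}$ would contain a line. As $\nabla\Xi(\yb)$ is injective, we get
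\begin{equation}\label{ri}
 \NK(\yb)=\nabla\Xi(\yb)D^\circ,\qquad {\rm ri}\,\NK(\yb)=\nabla\Xi(\yb)({\rm int}\,D^\circ).
\end{equation}

\section{Equivalent characterizations}\label{sec3}

The following statement combines Theorems 3.1 and 3.2 of \cite{LP19}. It involves the residual
\[
 R(x,\lambda):=\big(\nabla_xL(x,\lambda),\ g(x)-\Pi_{\K}(g(x)+\lambda)\big).
\]
For (i)$\Leftrightarrow$(ii) we keep the shift of the multiplier used in \cite{LP19}; compare \cite[Theorem 2]{Fischer02}. For (i)$\Leftrightarrow$(iii) the auxiliary multifunction and the lemma used there are unnecessary.

\begin{theorem}\label{equiv}
The following assertions are equivalent:
\begin{itemize}
 \item[(i)] $\SK$ is strongly calm at the origin for $(\xb,\lb)$;
 \item[(ii)] $\|x-\xb\|+\dist(\lambda,\Lambda)=O(\|R(x,\lambda)\|)$ as $(x,\lambda)\to(\xb,\lb)$;
 \item[(iii)] $\XK$ is pseudo-isolated calm at the origin for $\xb$, and $\M$ is calm at $(\xb,0,0)$ for $\lb$.
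\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Leftrightarrow$(iii). Strong calmness gives \eqref{pseudo} and \eqref{Mcalm} at once. For the converse, substitute \eqref{pseudo} into \eqref{Mcalm} and add the two estimates.

(ii)$\Rightarrow$(i). If $(x,\lambda)\in\SK(a,b)$, then $g(x)=b+\Pi_{\K}(g(x)-b+\lambda)$. Since $\Pi_{\K}$ is nonexpansive, $\|R(x,\lambda)\|\le2\|(a,b)\|$.

(i)$\Rightarrow$(ii). Put $(a,b):=R(x,\lambda)$, which tends to $0$ as $(x,\lambda)\to(\xb,\lb)$. The equality $g(x)-b=\Pi_{\K}(g(x)+\lambda)$ means $\lambda+b\in\NK(g(x)-b)$, so $(x,\lambda+b)\in\SK(a+\nabla g(x)b,b)$. Hence
\[
 \|x-\xb\|+\dist(\lambda,\Lambda)\le\kappa\|(a+\nabla g(x)b,b)\|+\|b\|=O(\|(a,b)\|),
\]
which is (ii).
\end{proof}

\section{Strong calmness at a noncritical multiplier}\label{sec4}

The necessity of noncriticality \cite[Proposition 4.1]{LP19} can be read off the definitions.

\begin{proposition}\label{necessity}
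The estimate \eqref{pseudo} implies that $\lb$ is noncritical.
\end{proposition}
\begin{proof}
Let $(\xi,\eta)$ satisfy \eqref{crit}, and take $t_k,y^k,\lambda^k$ as in the definition of $D\NK$. Set $x^k:=\xb+t_k\xi$, $a^k:=\nabla_xL(x^k,\lambda^k)$ and $b^k:=g(x^k)-y^k$. Then $(x^k,\lambda^k)\in\SK(a^k,b^k)$, and $(a^k,b^k)=o(t_k)$ by \eqref{crit}. So \eqref{pseudo} gives $t_k\|\xi\|=o(t_k)$, that is, $\xi=0$.
\end{proof}

We come to the main result, which contains \cite[Theorem 4.1]{LP19}.

\begin{theorem}\label{main}
Suppose that $\Lambda\cap{\rm ri}\,\NK(\yb)\ne\emptyset$. If $\lb$ is noncritical, then $\SK$ is strongly calm at the origin for $(\xb,\lb)$.
\end{theorem}
\begin{proof}
Put $h:=\Xi\circ g$ and $B:=h'(\xb)=\Xi'(\yb)g'(\xb)$. By \eqref{ri},
\begin{equation}\label{Lambda}
 \Lambda=\big\{\nabla\Xi(\yb)\mu\ |\ \mu\in D^\circ,\ B^*\mu=-\nabla f(\xb)\big\},
\end{equation}
and there are $\mb\in D^\circ$ and $\mh\in{\rm int}\,D^\circ$ with $\lb=\nabla\Xi(\yb)\mb$ and
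\begin{equation}\label{same}
 B^*\mb=B^*\mh=-\nabla f(\xb).
\end{equation}
Choose $c>0$ such that the closed ball of radius $1/c$ about $\mh$ lies in the cone $D^\circ$. By scaling,
\begin{equation}\label{star}
 w+c\|w\|\mh\in D^\circ\qquad\forall w\in\Z.
\end{equation}
Let $H$ be the Hessian of $f+\langle\mb,h\rangle$ at $\xb$, and define a linear map on $\X\times\Z$ by
\[
 T(\xi,v):=(H\xi+B^*v,\ B\xi).
\]
Writing $d:=x-\xb$ and $y:=g(x)-b$, we have, as $(x,b,\mu)\to(\xb,0,\mb)$,
\begin{equation}\label{taylor}
 \big(\nabla_xL(x,\nabla\Xi(y)\mu),\ \Xi(y)\big)=T(d,\mu-\mb)+o(\|d\|)+O(\|b\|).
\end{equation}
Indeed, replacing $y$ by $g(x)$ changes the left side by $O(\|b\|)$. Its second component then becomes $h(x)=Bd+o(\|d\|)$, and its first becomes
\[
 \nabla f(x)+\nabla h(x)\mu=\big[\nabla f(x)+\nabla h(x)\mb\big]+B^*(\mu-\mb)+(\nabla h(x)-B^*)(\mu-\mb).
\]
Here the bracket is $Hd+o(\|d\|)$, and the last term is $O(\|d\|\,\|\mu-\mb\|)=o(\|d\|)$.

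The rest of the proof has three steps, each applying \eqref{star} once.

\medskip\noindent
{\bf Step 1: $T$ is injective on $\X\times{\rm Im}\,B$.}
Let $T(\xi,v)=0$ with $v\in{\rm Im}\,B$, and put $s:=c\|v\|$. For small $t\ge0$, \eqref{star} gives
\[
 \mu_t:=(1-ts)\mb+t(v+s\mh)\in D^\circ,
\]
and \eqref{same} gives $T(t\xi,\mu_t-\mb)=tT(\xi,v)=0$. Since $\Xi'(\yb)$ is surjective and $\Xi'(\yb)g'(\xb)\xi=B\xi=0$, the implicit function theorem provides a $C^1$ curve $y_t=\yb+tg'(\xb)\xi+o(t)$ with $\Xi(y_t)=0$. By \eqref{normal}, the $C^1$ curve $\lambda_t:=\nabla\Xi(y_t)\mu_t$, which starts at $\lb$, satisfies $\lambda_t\in\NK(y_t)$. Its derivative $\eta$ at $t=0$ thus belongs to $D\NK(\yb|\lb)(g'(\xb)\xi)$.

Now \eqref{taylor}, with $x=\xb+t\xi$, $b=g(x)-y_t=o(t)$ and $\mu=\mu_t$, gives $\nabla_xL(\xb+t\xi,\lambda_t)=o(t)$. Differentiating at $t=0$, we see that $(\xi,\eta)$ satisfies \eqref{crit}. So $\xi=0$ by noncriticality. Then $B^*v=0$, and $v\in{\rm Im}\,B$ forces $v=0$.

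\medskip\noindent
{\bf Step 2: the estimate for $x$.}
Let $(a,b,x,\lambda)\to(0,0,\xb,\lb)$ with $(x,\lambda)\in\SK(a,b)$. Keep the notation $d=x-\xb$ and $y=g(x)-b$, and put $r:=\|(a,b)\|$ and $z:=\Xi(y)\in D$. By \eqref{normal}, $\lambda=\nabla\Xi(y)\mu$ with $\mu\in D^\circ$ and $\langle\mu,z\rangle=0$. Moreover $\mu=[\Xi'(y)\nabla\Xi(y)]^{-1}\Xi'(y)\lambda\to\mb$, so \eqref{taylor} yields
\begin{equation}\label{az}
 (a,z)=T(d,\mu-\mb)+o(\|d\|)+O(r).
\end{equation}
By \eqref{star} we have $\langle z+c\|z\|\mh,z\rangle\le0$, and hence
\begin{equation}\label{key}
 \|z\|\le-c\langle\mh,z\rangle=c\langle\mu-\mh,z\rangle=o(\|d\|)+O(r).
\end{equation}
The last equality holds because $z=Bd+o(\|d\|)+O(r)$ by \eqref{az}, while \eqref{same} gives $\langle\mu-\mh,Bd\rangle=\langle\mu-\mb,Bd\rangle=o(\|d\|)$.

Let $w$ be the orthogonal projection of $\mu-\mb$ onto ${\rm Im}\,B$, so that $B^*w=B^*(\mu-\mb)$. By \eqref{az} and \eqref{key}, $T(d,w)=o(\|d\|)+O(r)$. By Step 1, the same bound holds for $\|d\|+\|w\|$. Absorbing the term $o(\|d\|)$, we obtain
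\begin{equation}\label{dw}
 \|x-\xb\|+\|w\|=O(r).
\end{equation}

\medskip\noindent
{\bf Step 3: the estimate for $\lambda$.}
Set
\[
 \mu':=\frac{\mu-w+c\|w\|\mh}{1+c\|w\|}.
\]
Applying \eqref{star} to $-w$ shows that $\mu'\in D^\circ$. Also $B^*\mu'=-\nabla f(\xb)$, by \eqref{same} and $B^*(\mu-w)=B^*\mb$. Thus $\nabla\Xi(\yb)\mu'\in\Lambda$ by \eqref{Lambda}. From \eqref{dw} we have $\mu'-\mu=O(r)$ and $y-\yb=O(r)$, so
\[
 \dist(\lambda,\Lambda)\le\|\nabla\Xi(y)\mu-\nabla\Xi(\yb)\mu'\|=O(r).
\]
Together with \eqref{dw}, this is strong calmness.
\end{proof}

\begin{remark}
{\bf(a)} If $\lb$ is itself strictly complementary, then $\mu\in{\rm int}\,D^\circ$ in Step 2, so $z=0$ exactly. Under \eqref{SC} alone this can fail. For $f(x)=-x$, $g(x)=(x,x)$, $\K=D=\mathbb{R}^2_-$ and $\Xi={\rm id}$, the pair $\xb=0$, $\lb=(1,0)$ remains a KKT point for $a=0$ and $b=(0,t)$ with $t>0$, and then $z=-b\ne0$. Estimate \eqref{key} takes the place of exact identification. It is the reason why no critical cone appears, and hence no question of closedness.

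\medskip\noindent
{\bf(b)} Steps 2 and 3 use noncriticality only through the conclusion of Step 1. In view of Proposition \ref{necessity}, under \eqref{SC} the three assertions of Theorem \ref{equiv}, the pseudo-isolated calmness of $\XK$, the noncriticality of $\lb$ and the injectivity of $T$ on $\X\times{\rm Im}\,B$ are therefore all equivalent.
\end{remark}

\section{Conclusions}

We have reproved the two characterizations of strong calmness in \cite{LP19}, and the sufficient condition of \cite[Theorem 4.1]{LP19} without its subregularity and sign hypotheses. Beyond linear algebra and elementary convexity, the tools are Taylor's formula, the implicit function theorem and the first-order rule \eqref{normal}. The proof of Theorem \ref{main} relies on \eqref{SC} in every step, so it does not replace the criteria of \cite[Proposition 4.2]{LP19} and \cite[Theorem 5.6]{MS19} for problems with no strictly complementary multiplier.

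\end{document}
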